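\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\N{\mathcal{N}}
\def\R{\mathbb{R}}
\def\Pp{\mathcal{P}}
\def\T{^{\top}}

\title{Resilient block Jacobi optimization over lossy networks:\\
a short proof of exponential convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the resilient block Jacobi algorithm of Todescato, Bof, Cavraro, Carli and Schenato, which minimizes a sum of locally coupled costs over a network that drops packets. We give a short, self-contained proof of their theorem that the algorithm converges locally and exponentially fast for every small step size $\epsilon$. The proof is a direct induction: if the cost gap is at most $\sigma^2$ and the recent steps are no longer than $\sqrt{\epsilon}\,\sigma$, then the same holds a fixed number of iterations later with a smaller $\sigma$. Its tools are Taylor's formula and the triangle inequality. It needs two continuous derivatives instead of three derivatives, allows agents to skip updates, and covers the prescribed initialization of the memories. Two nondegeneracy conditions, which the original proof uses but the original statement omits, are made explicit, and we show that the statement is false without either of them.
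\end{abstract}

\section{Introduction}\label{sec:intro}

Estimation problems in power grids and sensor networks are often solved by processors that each own a few variables and talk only to their neighbors. When a packet is lost, the cheapest remedy is to reuse the last one received. Todescato, Bof, Cavraro, Carli and Schenato \cite{TBCCS} applied this remedy to the block Jacobi iteration and obtained the \emph{resilient block Jacobi} (RBJ) algorithm. Their main result \cite[Theorem~8]{TBCCS} is its local exponential convergence for small step sizes.

Three classes of arguments are available for results of this kind. The first is separation of time scales. The proof in \cite{TBCCS} adds all the memories to the state, linearizes the enlarged system, and checks the four hypotheses of a singular perturbation lemma, which in turn rests on converse Lyapunov theorems. For the continuation of this line of work see \cite{TBCCS20,BCS}.

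The second class comes from the theory of partially asynchronous methods \cite{BT}. Tseng \cite{Tseng} follows the cost gap and the squared steps from one time window to the next, derives two coupled recursive inequalities, and solves them. Yazdani and Hale \cite{YH} do the same under the Polyak--{\L}ojasiewicz inequality. Cannelli, Facchinei, Scutari and Kungurtsev \cite{CFSK} prove a linear rate for a related algorithm with locally coupled costs and the same twofold delays as RBJ.

The third class concerns incremental aggregated gradients, and contains the shortest arguments we know. G\"urb\"uzbalaban, Ozdaglar and Parrilo \cite{GOP} bound the gradient error by past steps, bound these by older distances to the minimizer, and then apply a lemma on delayed sequences from \cite{FAJ}. Zhu, Heath and Mitra \cite{ZHM} combine a descent lemma, an error lemma and a burn-in lemma with a recursion for a Lyapunov function that weights a window of past gradients. Both are written for unscaled gradient steps and globally strongly convex costs, whereas RBJ scales its steps by outdated Hessians that are under control only near the minimizer.

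\medskip\noindent
The contribution of this paper is a proof of the theorem of \cite{TBCCS} with no enlarged system, no Lyapunov function other than the cost, and no delayed or coupled recursion to solve. It consists of one lemma with two estimates, and of a continuity argument for the first few iterations. We borrow from \cite{Tseng,YH} the idea of tracking the cost and the recent steps window by window, from \cite{BT,GOP} the view of an outdated gradient as a perturbed one, and from Polyak \cite{Polyak} the passage from descent to a linear rate. The simplification lies in the induction hypothesis, which bounds the steps by $\sqrt\epsilon$ times the current error scale although their true order is $\epsilon$ times that scale. This slack absorbs the delays, the varying scaling matrices and the incorrect initial memories at once. Like \cite{TBCCS}, and unlike \cite{GOP,ZHM}, we do not look for a good numerical bound on the step size.

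One caveat concerns the statement itself. As printed, the theorem of \cite{TBCCS} is false. Its proof uses that the Hessian at the minimizer is positive definite and that the algorithm can carry out its matrix inversions, and neither follows from strict convexity. We prove the theorem with these two conditions listed as hypotheses.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:example} explains the idea on least squares. Section~\ref{sec:rbj} describes the algorithm and states the results. Section~\ref{sec:counter} shows that neither condition can be dropped, and Section~\ref{sec:conclusion} concludes. The whole proof of the theorem is in Appendix~\ref{app:main}.

\subsection{Mathematical Preliminaries}

Norms are Euclidean, and inequalities between symmetric matrices are meant in the sense of quadratic forms. We write $u=O(v)$ if $\|u\|\le cv$, and $u\asymp v$ if $u=O(v)$ and $v=O(u)$. The constant $c$ may depend on the costs, the graph, the initial memories and the integer $T$ of Assumption~\ref{ass:comm}. It never depends on the step size $\epsilon$, the scale $\sigma$, the time or the pattern of losses. ``For small $\epsilon$'' means below a threshold in $(0,1)$ that depends on the same data as $c$.

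\section{Problem Formulation}\label{sec:problem}

The agents $1,\dots,N$ are the vertices of a bidirected graph. Agent $i$ has neighbor set $\N_i$, and $\N_i^+=\N_i\cup\{i\}$. It owns the block $x_i\in\R^{n_i}$ of $x\in\R^n$ and a cost $J_i(x)$ that depends only on the blocks $x_j$ with $j\in\N_i^+$. Together the agents must solve
\begin{equation}\label{eq:problem}
\min_x J(x),\qquad J(x)=\sum_{i=1}^N J_i(x).
\end{equation}

\begin{ass}[\textbf{Convexity and smoothness}]\label{ass:cost}
Every $J_i$ is twice continuously differentiable, and their sum $J$ is strictly convex and radially unbounded.
\end{ass}

Thus $J$ has a unique minimizer $x^*$, and after subtracting a constant we may take $J(x^*)=0$. The individual $J_i$ need not be convex. Let $\nabla_i$ and $\nabla^2_{ii}$ denote the gradient and the Hessian with respect to $x_i$. Since the graph is bidirected,
\begin{equation}\label{eq:sums}
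\nabla_iJ=\sum_{j\in\N_i^+}\nabla_iJ_j,\qquad
\nabla^2_{ii}J=\sum_{j\in\N_i^+}\nabla^2_{ii}J_j .
\end{equation}

\section{Motivating example: Least squares with outdated residuals}\label{sec:example}

This section is informal and is not used in the proofs. Let $J_j(x)=\frac12\|y_j-A_jx\|^2$, where $A_jx=\sum_k A_{jk}x_k$. In place of $\nabla_iJ(x)$, an agent that relies on stored packets knows only
\[
\sum_{j\in\N_i^+}A_{ji}\T(A_jz^{ij}-y_j),
\]
where each $z^{ij}$ is assembled from old blocks of $x$. The same block can occur with a different age for each $j$, which is the reason given in \cite{TBCCS} for leaving the framework of \cite{BT}.

However, if the ages are bounded and the recent steps have length at most $\eta$, then all the $z^{ij}$ are within $O(\eta)$ of $x$, and the gradient is off by $O(\eta)$. At distance $\sigma$ from $x^*$ the gradient has order $\sigma$. We therefore want $\eta\ll\sigma$, so that the error does not spoil the descent. We also want $\eta\gg\epsilon\sigma$, so that the new steps obey the bound again. The choice $\eta=\sqrt\epsilon\,\sigma$ meets both demands, whatever the constants are.

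\section{Unreliable communication: the Resilient Block Jacobi (RBJ) algorithm}\label{sec:rbj}

The synchronous block Jacobi iteration is $x_i^+=x_i-\epsilon(\nabla^2_{ii}J(x))^{-1}\nabla_iJ(x)$. The RBJ algorithm \cite{TBCCS} replaces each summand in \eqref{eq:sums} by its last received value. Agent $j$ keeps copies $\widehat x^{(j)}_k$ of the states of its neighbors. At iteration $t$ it computes, for $i\in\N_j^+$,
\begin{equation}\label{eq:messages}
\rho^{(i)}_j(t)=\nabla_iJ_j\big(x_j(t),\{\widehat x^{(j)}_k(t)\}_{k\in\N_j}\big),\qquad
\xi^{(i)}_j(t)=\nabla^2_{ii}J_j\big(x_j(t),\{\widehat x^{(j)}_k(t)\}_{k\in\N_j}\big),
\end{equation}
and sends the packet $(x_j,\rho^{(i)}_j,\xi^{(i)}_j)$ to each neighbor $i$. If the packet is delivered, it overwrites the memory $(\widehat x^{(i)}_j,\widehat\rho^{(i)}_j,\widehat\xi^{(i)}_j)$ of agent $i$. Otherwise that memory is unchanged. The agent's own terms, $j=i$, are never lost. A delivery may take effect at iteration $t$, as in \cite[Section~5]{TBCCS}, or at iteration $t+1$, as in \cite[Appendix~A]{TBCCS}; we allow both. The update is
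\begin{equation}\label{eq:rbj}
x_i(t+1)=x_i(t)-\epsilon\,\widehat D_i(t)^{-1}\sum_{j\in\N_i^+}\widehat\rho^{(i)}_j(t),
\qquad \widehat D_i(t)=\sum_{j\in\N_i^+}\widehat\xi^{(i)}_j(t).
\end{equation}
We also allow an agent to stay idle, in which case $x_i(t+1)=x_i(t)$. The initial memories are arbitrary but fixed. The \emph{standard initialization}, prescribed in \cite[Algorithm~2]{TBCCS}, is $(0,0,I)$.

\subsection{Theoretical analysis of the algorithm}

A \emph{schedule} specifies, for each iteration, which packets are delivered and which agents update. Given an integer $T\ge0$, we call it \emph{admissible} if, in any $T+1$ consecutive iterations, every directed edge delivers a packet and every agent updates.

\begin{ass}[\textbf{Persistent communication}]\label{ass:comm}
For some fixed $T$, the schedule is almost surely admissible.
\end{ass}

When no agent is ever idle, as in the proof in \cite{TBCCS}, this is \cite[Assumption~7]{TBCCS}, because a countable union of null events is null.

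\begin{ass}[\textbf{Nondegeneracy}]\label{ass:nondeg}
\textup{(a)} $\nabla^2J(x^*)>0$. \textup{(b)} If the algorithm is run with $x(0)=x^*$ and $\epsilon=0$ under any admissible schedule, no matrix $\widehat D_i(t)$ is singular.
\end{ass}

\begin{remark}[\textbf{On the nondegeneracy conditions}]\label{rem:nondeg}
The proof in \cite{TBCCS} invokes (a) to show that its slow system is stable, and it takes for granted that the inverse in \eqref{eq:rbj} always exists. Condition (b) asks for this inverse only while the state is frozen at $x^*$. If the memories start close to their exact values at $x^*$, which is the case that the linearization in \cite{TBCCS} addresses, then (b) follows from (a) and \eqref{eq:sums} by continuity.
\end{remark}

\begin{theorem}[\textbf{Local convergence of the RBJ algorithm}]\label{thm:main}
Under Assumptions~\ref{ass:cost}, \ref{ass:comm} and \ref{ass:nondeg} there are constants $\bar\epsilon,\delta,C,a>0$ with the following property. If $0<\epsilon<\bar\epsilon$ and $\|x(0)-x^*\|<\delta$, then for every admissible schedule, and hence almost surely, the RBJ trajectory is well defined and
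\[
\|x(t)-x^*\|\le C\lambda^t\quad\text{for all }t\ge0,
\qquad\text{where }\lambda=(1-a\epsilon)^{1/(4T+4)}\in(0,1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The same induction gives nonlocal statements when the costs allow them, as we check in Appendix~\ref{app:cor}. Part (ii) below is \cite[Lemma~10]{TBCCS}. We claim no novelty for part (i): to our recollection, semi-global results appear in \cite{TBCCS20}, obtained by time scale separation and averaging.

\begin{corollary}[\textbf{Semi-global and global convergence}]\label{cor:global}
Let Assumptions~\ref{ass:cost} and \ref{ass:comm} hold, with the standard initialization.
\begin{enumerate}
\item[(i)] Suppose that $\nabla^2J(x^*)>0$ and that each $J_i$ is convex with $\nabla^2_{ii}J_i>0$ everywhere. Then the conclusion of Theorem~\ref{thm:main} holds for any prescribed $\delta$, with $\bar\epsilon,C,a$ depending on $\delta$.
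\item[(ii)] Suppose that $J_i(x)=\frac12(y_i-A_ix)\T W_i(y_i-A_ix)$ up to a constant, with $W_i>0$. Then there is $\bar\epsilon>0$ such that $x(t)\to x^*$ exponentially fast for all $0<\epsilon<\bar\epsilon$ and all $x(0)\in\R^n$.
\end{enumerate}
\end{corollary}

\section{Counterexamples}\label{sec:counter}

Both examples have two neighboring scalar agents, polynomial costs and the standard initialization. Both satisfy the printed hypotheses of \cite[Theorem~8]{TBCCS}.

\medskip\noindent\emph{Condition (a) cannot be dropped.}
Let $J_i=\frac12x_i^2+\frac14x_i^4-\frac12x_1x_2$. Then $J=\frac12(x_1-x_2)^2+\frac14(x_1^4+x_2^4)$ is strictly convex and radially unbounded, and $x^*=0$. We always have $\widehat D_i\ge1$, so (b) holds, and $\widehat\rho^{(i)}_j=-\frac12\widehat x^{(i)}_j$ for $j\ne i$. With the agent's own terms evaluated at update time, as in \cite[Algorithm~2]{TBCCS}, Eq.~\eqref{eq:rbj} becomes
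\[
x_i^+=(1-\theta)x_i-\theta x_i^3+\theta\,\widehat x^{(i)}_j\qquad\text{for some }\theta\in[0,\epsilon].
\]
Take any admissible schedule, $0<\epsilon\le\frac14$ and $x(0)\in(0,1]^2$. For fixed $\theta$ the right-hand side is nondecreasing in $x_i,\widehat x^{(i)}_j\in[0,1]$, and the trajectory stays in $(0,1]^2$. Let $u(t)>0$ be the smallest coordinate of $x(0),\dots,x(t)$. For $t>T$, monotonicity gives $u(t+1)\ge(1-\epsilon u(t)^2)u(t)$. If $x(t)$ tended to zero exponentially fast, so would $u(t)$. But then $\prod_t(1-\epsilon u(t)^2)>0$, which keeps $u(t)$ away from zero, a contradiction.

\medskip\noindent\emph{Condition (b) cannot be dropped.}
Let $J_1=-\frac12x_1^2+x_2^2$ and $J_2=x_1^2$, so that (a) holds. If the first packet from agent~2 is lost, then $\widehat D_1(0)=-1+1=0$. The update is undefined for every $x(0)$ and every $\epsilon$.

\section{Conclusions}\label{sec:conclusion}

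The exponential convergence of the RBJ algorithm follows from an induction on the cost and on the length of the recent steps. Packet losses enter only through a bound on the age of the stored data, so it does not matter how many delayed copies of a variable an update contains. The step sizes certified by this argument are conservative, and we have not tried to improve them.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix an admissible schedule. Put $\tau=2T+2$, and denote the steps by $d(s)=x(s+1)-x(s)$.

\medskip\noindent\emph{Age of the stored data:}
From iteration $T+1$ on, every memory holds a packet sent at most $T+1$ iterations earlier. So at a time $s\ge\tau$ each stored derivative is at most $T+1$ iterations old, and it was computed from states that were then at most $T+1$ iterations old. That is, for $j\in\N_i^+$ there is a point $z^{ij}(s)\in\R^n$ with
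\begin{equation}\label{eq:age}
\widehat\rho^{(i)}_j(s)=\nabla_iJ_j(z^{ij}(s)),\quad
\widehat\xi^{(i)}_j(s)=\nabla^2_{ii}J_j(z^{ij}(s)),\quad
z^{ij}_k(s)\in\{x_k(s-\tau),\dots,x_k(s)\}\ \text{ for all }k.
\end{equation}
For the blocks on which $J_j$ does not depend we take $x_k(s)$.

\medskip\noindent\emph{The costs near the minimizer:}
Since $\nabla^2J(x^*)>0$, there are $r,m,L>0$ such that, on the ball $U=\{x:\|x-x^*\|\le2r\}$,
\begin{gather}
J(x)\asymp\|x-x^*\|^2\asymp\|\nabla J(x)\|^2\qquad\text{for }x\in U,\label{eq:quad}\\
mI\le\sum_{j\in\N_i^+}\nabla^2_{ii}J_j(z^j)\le LI\qquad\text{for all $i$ and any points }z^j\in U.\label{eq:hess}
\end{gather}
Indeed, \eqref{eq:quad} is Taylor's formula at $x^*$, and \eqref{eq:hess} holds by continuity, as the sum equals $\nabla^2_{ii}J(x^*)>0$ when all $z^j=x^*$. The gradients $\nabla J_j$ are Lipschitz on $U$. Choose $\sigma_0>0$ with $\sigma_0^2<\min_{\|x-x^*\|=r}J(x)$. By convexity,
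\begin{equation}\label{eq:level}
J(x)\le\sigma_0^2\quad\Longrightarrow\quad\|x-x^*\|<r.
\end{equation}

\noindent\emph{The induction hypothesis:}
For $t\ge\tau$, let $\Pp(t,\sigma)$ be the statement that $x(0),\dots,x(t)$ are well defined and
\[
J(x(t))\le\sigma^2,\qquad \|d(s)\|\le\sqrt\epsilon\,\sigma\quad\text{for }t-\tau\le s<t.
\]

\begin{lemma}[\textbf{Contraction over one window}]\label{lem:window}
There is a constant $a>0$ such that, for small $\epsilon$, all $t\ge\tau$ and all $0<\sigma\le\sigma_0$,
\[
\Pp(t,\sigma)\quad\Longrightarrow\quad\Pp\big(t+\tau,\sqrt{1-a\epsilon}\,\sigma\big).
\]
\end{lemma}

\begin{proof}
Let $y=x(t)$ and $g=\nabla J(y)$. By \eqref{eq:level} and \eqref{eq:quad}, $\|y-x^*\|<r$ and $g=O(\sigma)$.

\emph{The steps.} Let $t\le s<t+\tau$, and suppose that $d(t-\tau),\dots,d(s-1)$ have length at most $\sqrt\epsilon\,\sigma$, as they do when $s=t$. By \eqref{eq:age}, each block of $z^{ij}(s)$ is at most $\tau$ such steps away from the same block of $y$. Hence $z^{ij}(s)=y+O(\sqrt\epsilon\,\sigma)$, and this point lies in $U$ for small $\epsilon$. By \eqref{eq:hess} we have $mI\le\widehat D_i(s)\le LI$, so the update is well defined. By \eqref{eq:sums} and the Lipschitz property, $\sum_j\widehat\rho^{(i)}_j(s)=g_i+O(\sqrt\epsilon\,\sigma)$. Therefore
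\begin{equation}\label{eq:step}
d(s)=-\epsilon B(s)g+O(\epsilon^{3/2}\sigma)=O(\epsilon\sigma),
\end{equation}
where $B(s)$ is block diagonal, with $i$-th block $\widehat D_i(s)^{-1}$ if agent $i$ updates and $0$ if it is idle. For small $\epsilon$ this gives $\|d(s)\|\le\frac12\sqrt\epsilon\,\sigma$. By induction on $s$, this bound and \eqref{eq:step} hold for all $t\le s<t+\tau$.

\emph{The cost.} The point $x(t+\tau)=y+O(\epsilon\sigma)$ lies in $U$ for small $\epsilon$. Every agent updates during the window, so $\sum_{s=t}^{t+\tau-1}B(s)\ge I/L$. Taylor's formula and \eqref{eq:step} give
\begin{equation}\label{eq:descent}
J(x(t+\tau))=J(y)+g\T\sum_{s=t}^{t+\tau-1}d(s)+O(\epsilon^2\sigma^2)
\le J(y)-\frac{\epsilon}{L}\|g\|^2+O(\epsilon^{3/2}\sigma^2).
\end{equation}
By \eqref{eq:quad} there is a constant $a>0$ with $\|g\|^2/L\ge2aJ(y)$. For small $\epsilon$ we have $2a\epsilon\le1$, and the right-hand side of \eqref{eq:descent} is at most
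$(1-2a\epsilon+O(\epsilon^{3/2}))\sigma^2\le(1-a\epsilon)\sigma^2$.
Since $\frac12\le\sqrt{1-a\epsilon}$, the steps also satisfy the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The first window.} For $s<\tau$, Eq.~\eqref{eq:rbj} has the form $d(s)=\epsilon\,v_s(x(0),\epsilon)$, where $v_s$ is composed of finitely many continuous maps and matrix inversions. By Assumption~\ref{ass:nondeg}(b), $v_s$ is defined and continuous near $(x^*,0)$. The first $\tau$ iterations can be scheduled in only finitely many ways. Hence $d(s)=O(\epsilon)$ for all $s<\tau$ whenever $\|x(0)-x^*\|<\delta$ and $\delta,\epsilon$ are small. In particular $x(\tau)=x^*+O(\delta+\epsilon)$. Taking $\delta$ and $\bar\epsilon$ small enough, we get $J(x(\tau))\le\sigma_0^2$ and $\|d(s)\|\le\sqrt\epsilon\,\sigma_0$ for $0<\epsilon<\bar\epsilon$, which is $\Pp(\tau,\sigma_0)$.

\emph{All later windows.} By Lemma~\ref{lem:window}, $\Pp((k+1)\tau,\sigma_k)$ holds for all $k\ge0$, with $\sigma_k=(1-a\epsilon)^{k/2}\sigma_0=\lambda^{k\tau}\sigma_0$. For $k\tau\le t<(k+1)\tau$, Eqs.~\eqref{eq:level} and \eqref{eq:quad} now give
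\[
\|x(t)-x^*\|\le\|x((k+1)\tau)-x^*\|+\tau\sqrt\epsilon\,\sigma_k=O(\sigma_k).
\]
Finally $\sigma_k\le\lambda^{t-\tau}\sigma_0\le2\sigma_0\lambda^t$, because $\lambda^\tau=\sqrt{1-a\epsilon}\ge\frac12$.
\end{proof}

\section{Proof of Corollary~\ref{cor:global}}\label{app:cor}

In both cases each $\widehat D_i(t)$ is a sum of positive semidefinite matrices. Either one summand is the initial value $I$, or the sum is of the form \eqref{eq:hess}, which is now positive definite at arbitrary points $z^j$. So all trajectories are well defined, and the maps $v_s$ are continuous everywhere.

(i) Given $\delta$, choose $\sigma_0^2>\max_{\|x-x^*\|\le\delta+1}J(x)$, and then, by radial unboundedness, a radius $r$ for which \eqref{eq:level} holds. On the resulting ball $U$, \eqref{eq:hess} holds by compactness. So does \eqref{eq:quad}, since it holds near $x^*$ and $J$ and $\nabla J$ vanish nowhere else. Thus Lemma~\ref{lem:window} applies. The maps $v_s$ are bounded for $\|x(0)-x^*\|\le\delta$ and $0\le\epsilon\le1$, so $\Pp(\tau,\sigma_0)$ holds for small $\epsilon$. We conclude as before.

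(ii) The Hessians are constant, and $\nabla^2J>0$ by strict convexity. Hence \eqref{eq:quad}, \eqref{eq:hess} and the Lipschitz property hold with $U=\R^n$. The restriction $\sigma\le\sigma_0$ in Lemma~\ref{lem:window} served only to keep points in $U$, so the lemma now holds for all $\sigma>0$ with a single threshold $\bar\epsilon$. For any $x(0)$ and $0<\epsilon<\bar\epsilon$, the statement $\Pp(\tau,\sigma_0)$ is true once $\sigma_0$ is large enough, and we conclude as before.\qed

\end{document}
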